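\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\SGal}{\mathrm{SGal}}

\title{On the Memory Needed to Identify a Measurement Delay\\ in Aided Inertial Navigation: Sharp Worst-Case Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On a sufficiently informative trajectory, two full-state, three pose, or six position measurements locally determine an unknown sensor delay, provided the whole inertial history is stored.
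We ask what is possible when that history is compressed, continuously, to $M$ real numbers per aiding period, as it is in a recursive filter.
Our setting is deterministic, noise-free and worst-case.
The state and biases are unknown, the pose has $p\ge2$ bounded derivatives, and the inputs, biases and delay lie near a reference that satisfies uniform rank conditions.
For a fixed schedule and a delay shorter than the aiding period, the optimal delay error after $n$ position measurements has order $M^{-(p+p^2+\dots+p^m)}$, where $m=\lfloor n/6\rfloor$.
Thus no finite number of measurements guarantees exact recovery, and the exponent improves only at every sixth one.
We also find the exact exponents for pose and full-state aiding, and for longer delays that are not a multiple of the period.
If the schedule is uncertain by an amount $J$, the optimal error stalls at order $(J/M)^p$, even though each arrival time is observed exactly.
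\end{abstract}

\section{Introduction}
\label{sec:intro}

An aided inertial navigation system corrects the drift of an inertial measurement unit (IMU) with occasional fixes from a second sensor.
These fixes usually arrive late, by an amount that has to be estimated along with the navigation state and the IMU biases~\cite{LM}.
To use a late fix, the estimator must know how the vehicle has moved since the fix was acquired.
When the delay is unknown, it cannot tell in advance which part of the inertial history it will need.

Kelly~\cite{Kelly} analyzed this problem on the special Galilean group, with the input history fully known.
He arrived at minimal counts of two full-state, three pose, and six position measurements, and described continuous symmetries that trade the delay against the initial condition.
The symmetries are studied further in~\cite{KKG}.
Practical estimators retain only finitely many numbers: the equivariant filter of Delama et al.~\cite{Delama} keeps a buffer of preintegrated IMU data, and the filter of~\cite{SWF} keeps a window of past states.
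The known negative results~\cite{KGG,SWF} concern the consistency of particular Kalman-type architectures.
To our knowledge, no lower bound has been given that applies to all delay estimators of a given size.

In this report, we prove such a bound and match it.
We consider any estimator that summarizes each period of IMU data by $M$ continuous functionals, chosen in the light of everything it has already seen.
We work without noise, near a reference motion that satisfies uniform rank conditions, and allow the pose to have $p\ge2$ bounded derivatives.
Suppose the schedule is fixed and the delay lies strictly between $\ell$ and $\ell+1$ aiding periods.
After $n$ periods, the optimal worst-case delay error has order $M^{-e(n)}$, where
\[
e(n)=p+p^2+\dots+p^m,\qquad m=\Bigl\lfloor \frac{n}{n_0+\ell}\Bigr\rfloor,
\]
with $n_0=6$ for position aiding and $n_0=3$ for pose aiding.
Full-state aiding obeys a two-term recursion (Theorem~\ref{thm:main}).

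The counts of~\cite{Kelly} therefore cannot be carried over to finite-dimensional filters, but they acquire a new meaning: they are the price of multiplying the number of correct digits by a fixed factor.
For example, take bounded acceleration ($p=2$) and $\ell=0$.
An accuracy $\varepsilon$ requires memory of order $\varepsilon^{-1/2}$ with six position fixes, and still requires it with eleven.
With twelve fixes the order drops to $\varepsilon^{-1/6}$, and with eighteen to $\varepsilon^{-1/14}$.
This rapid progress depends on knowing when the fixes will arrive.
Any uncertainty in the schedule creates an error floor, whose order we also determine (Theorem~\ref{thm:jitter}).

Several ideas come from elsewhere.
Measuring memory by the number of continuous functionals follows DeVore, Howard and Micchelli~\cite{DHM}.
Optimal orders of convergence are classical in root finding~\cite{BWW}, and memory lower bounds are known for multipass selection~\cite{MP} and one-pass regression~\cite{QL}.
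Our matching filter combines bias-corrected preintegration~\cite{LS} with sample-and-hold states, in the spirit of stochastic cloning~\cite{RB}.
The main new step is the lower bound, which couples a fixed-point argument to a delay--state symmetry and repeats the pair at ever smaller scales.

Section~\ref{sec:prelim} defines the estimators and proves the topological tool.
Section~\ref{sec:one} shows the mechanism in one dimension.
Section~\ref{sec:model} gives the three-dimensional model and states the results, which are proved in Sections~\ref{sec:jac}--\ref{sec:upper}.
Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelim}

The unit of time is the aiding period.
We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the length of a finite union of intervals.
The norm $\|\cdot\|_{C^j}$ is the largest uniform norm of a derivative of order at most $j$.
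For $\phi\in\R^3$, $\phi^\wedge$ is the cross-product matrix, and $(\cdot)^\vee$ is the inverse operation.

\subsection{Finite-Memory Estimators}

Let $u(t)$, $t\ge0$, be the IMU signal.
The aiding measurement $y_k$ arrives at a time $t_k\in[k,k+J]$, where $J\ge0$ is the \emph{schedule jitter}.
The time $t_k$ is observed exactly when the measurement arrives, and the delay itself is constant.

\begin{definition}[Estimator with memory $M$]
At each time $k=1,2,\dots$, the estimator forms a \emph{summary}
\[
z_k=E_k\bigl(u|_{[k-1,k]};\,\mathcal{R}_{k-1}\bigr)\in\R^M .
\]
The \emph{record} $\mathcal{R}_k$ consists of $z_1,\dots,z_k$ and all pairs $(t_i,y_i)$ with $i\le k$.
For each fixed record, $E_k$ is continuous in $u$ with respect to the uniform norm.
The estimate after $n$ periods is an arbitrary function of $\mathcal{R}_n$.
\end{definition}

This covers recursive filters whose state has $M$ real coordinates and propagates continuously with the IMU signal.
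Here $M$ counts covariances, cloned states and buffered samples as well as the estimate.
The lower bounds vary $u|_{[k-1,k]}$ only after time $k-1+J$, so they also allow discontinuous measurement updates.
Some regularity of $E_k$ is essential, since otherwise one real number could encode the whole signal.

\subsection{Continuous Summaries}

Let $D$ be a nonempty compact convex subset of a Euclidean space, and write $x=(x_1,\dots,x_N)\in D^N$.
We think of $x_i$ as describing the motion in the $i$th of $N$ short time cells.

\begin{definition}[Free index]
Let $E:D^N\to\R^M$ be continuous.
An index $i$ is \emph{free at} $z$ if, for every continuous $F:D^N\to D$, there is an $x$ with $E(x)=z$ and $x_i=F(x)$.
\end{definition}

Taking $F$ constant shows that the summary $z$ excludes no value of a free $x_i$.
Nonconstant maps will absorb the coupling between cells.

\begin{theorem}[Most cells are free]
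\label{thm:free}
For every continuous $E:D^N\to\R^M$, there is a $z\in E(D^N)$ at which all but at most $M$ indices are free.
\end{theorem}

This is a relative of the Lebesgue covering and Hex theorems~\cite{Gale,Karasev,Dybowski}.
Freeness is modelled on Holszty\'nski's universal maps~\cite{Hol}, and the shifted grids below are a standard device of dimension theory~\cite{Ostrand}.

\begin{proof}
Suppose not.
Then each $z\in E(D^N)$ has a set $A_z$ of $M+1$ indices, and continuous maps $F_{z,i}$, such that $x_i\ne F_{z,i}(x)$ whenever $E(x)=z$ and $i\in A_z$.
By compactness, this remains true for $E(x)$ in an open neighbourhood $U_z$ of $z$.
Choose $\delta>0$ so that every ball of radius $\delta$ in the maximum norm, centred in $E(D^N)$, lies in some $U_z$.

For $i=1,\dots,N$, let grid $i$ divide $\R^M$ into open cubes, with walls at $\delta(i/N+\Z)$ in every coordinate.
Each coordinate of a point lies on a wall of at most one grid.
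Hence a point lies on the walls of at most $M$ grids.
Call a cube $P$ of grid $i$ \emph{good} if there is a continuous $F_P:D^N\to D$ with $x_i\ne F_P(x)$ on $E^{-1}(P)$, and fix one such map.
Set
\[
G_i(x)=x_i+\min\{1,\operatorname{dist}(E(x),\partial P)\}\,\bigl(F_P(x)-x_i\bigr)
\]
if $E(x)$ lies in a good cube $P$ of grid $i$, and $G_i(x)=x_i$ otherwise.
Then $G=(G_1,\dots,G_N)$ maps $D^N$ continuously into itself.

Given $x$, choose $U_z$ containing the $\delta$-ball about $E(x)$.
For some $i\in A_z$, the point $E(x)$ lies in an open cube of grid $i$.
This cube is contained in $U_z$, so it is good, and $G_i(x)\neq x_i$.
Thus $G$ has no fixed point, contrary to Brouwer's theorem.
\end{proof}

\section{The Mechanism on $\SGal(1)$}
\label{sec:one}

This section is motivation only.
Consider motion on a line, $\ddot r=a$, with delayed position measurements and a delay shorter than one period.
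Suppose the delay is known to within $\varepsilon$, so that the next fix will be acquired in a known interval of about that length.
Divide the interval into $2M$ cells of width $w=\varepsilon/(2M)$.
In cell $i$, add to the position a flat-topped bump of height $x_iw^p$, with $|x_i|\le1$.
This changes the first $p$ derivatives by bounded amounts.
By Theorem~\ref{thm:free}, some summary leaves half of the cells free.
If the fix is acquired on one of their flat tops, compression has the same effect as a measurement error of size $w^p$.

Now recall from~\cite{Kelly} that two position measurements admit a continuous symmetry: the delay can be changed, and the initial condition adjusted, without changing either measurement.
The two most recent fixes therefore cannot reduce the uncertainty on their own.
We expect the third most recent fix to set the accuracy, so that $\varepsilon_n\approx(\varepsilon_{n-3}/M)^p$.

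A proof must do more.
It has to keep a whole family of delays consistent with one record while the estimator adapts.
In three dimensions it must also handle the biases, because an input perturbation that returns the vehicle to its path for one bias need not do so for another.

\section{Aided Navigation on $\SGal(3)$}
\label{sec:model}

\subsection{The System}

We use the model of~\cite{Kelly}, including gravity.
The state is $X=(C,v,r)\in\mathrm{SO}(3)\times\R^3\times\R^3$, the IMU signal is $u=(\omega_m,a_m)$, and the constant bias is $b=(b_\omega,b_a)$.
The kinematics are
\begin{equation}
\label{eq:kin}
\dot C=C(\omega_m-b_\omega)^\wedge,\qquad \dot v=C(a_m-b_a)+g,\qquad \dot r=v .
\end{equation}
The measurement $y_k$ is the position $r$, the pose $(C,r)$, or the full state $X$, evaluated at the \emph{acquisition time} $t_k-\tau$.
The transition matrix $\Phi(\sigma,t;b)\in\SGal(3)$ is defined by
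\begin{equation}
\label{eq:Phi}
\Phi=\begin{bmatrix}\breve C&\breve v&\breve r\\0&1&t-\sigma\\0&0&1\end{bmatrix},\qquad
\partial_t\Phi=\Phi\begin{bmatrix}(\omega_m-b_\omega)^\wedge&a_m-b_a&0\\0&0&1\\0&0&0\end{bmatrix},\qquad \Phi(\sigma,\sigma;b)=I .
\end{equation}

Fix an integer $p\ge2$ and a noninteger reference delay $\tau^\circ>0$, and put $\ell=\lfloor\tau^\circ\rfloor$.
Fix also a reference motion $X^\circ$, defined on $\R$, with zero bias and input $u^\circ=(\omega^\circ,s^\circ)$.
We assume that $v^\circ$ is bounded and that $\|u^\circ\|_{C^p}<\infty$.
Measurements begin with $k=\ell+1$, so that all acquisition times are positive.

\begin{definition}[Admissible scenario]
Let $0\le J\le\rho$.
An admissible scenario consists of an arbitrary initial state, arrival times $t_k\in[k,k+J]$, and a bias, delay and input satisfying
\[
|b|\le\rho,\qquad|\tau-\tau^\circ|\le\rho,\qquad
\|\omega_m-\omega^\circ\|_{C^{p-1}}\le\rho,\qquad\|a_m-s^\circ\|_{C^{p-2}}\le\rho .
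\]
The minimax error $\Err(n,M,J)$ is the infimum, over estimators with memory $M$, of the supremum of $|\hat\tau(\mathcal{R}_n)-\tau|$ over admissible scenarios.
\end{definition}

We take $\rho$ small, and in particular $3\rho<\operatorname{dist}(\tau^\circ,\Z)$.
Measurement $k+\ell$ is then acquired in the window
\[
W_k=[k+\ell-\tau^\circ-2\rho,\;k+\ell-\tau^\circ+2\rho]\subset(k-1+\rho,\,k).
\]

The following coordinates remove both gravity and the vehicle's speed from our estimates.
At an integer \emph{anchor time} $j$, put
\[
C_j=C(j),\qquad \mu_j=v(j)-\tau g,\qquad q_j=r(j)-\tau v(j)+\tfrac12\tau^2g .
\]
With $\breve C,\breve v,\breve r$ taken from $\Phi(j,t-\tau;b)$, integration of~\eqref{eq:kin} gives
\begin{equation}
\label{eq:out}
\begin{aligned}
C(t-\tau)&=C_j\breve C,\\
v(t-\tau)&=C_j\breve v+\mu_j+(t-j)g,\\
r(t-\tau)&=C_j\breve r+q_j+(t-j)\mu_j+\tfrac12(t-j)^2g .
\end{aligned}
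\end{equation}
Jacobians are taken in the sixteen coordinates $(\delta\phi,\delta\mu_j,\delta q_j,\delta b,\delta\tau)$, where $\delta C_j=\delta\phi^\wedge C_j$.
By~\eqref{eq:out}, their singular values do not depend on $(C_j,\mu_j,q_j)$.

\subsection{Regular Reference Motions}

Velocity is one derivative rougher than pose, so full-state measurements can be used in two ways.
We describe each type of aiding by its \emph{channels} $\alpha$.
A channel has an output $y^\alpha$, a smoothness $p_\alpha$, and a count $n_\alpha$.

\begin{center}
\begin{tabular}{llcc}
\toprule
Aiding & Channel output & $p_\alpha$ & $n_\alpha$\\
\midrule
position & $r$ & $p$ & 6\\
pose & $(C,r)$ & $p$ & 3\\
full-state & $(C,r)$ & $p$ & 3\\
 & $(C,v,r)$ & $p-1$ & 2\\
\bottomrule
\end{tabular}
\end{center}

Call the pair $(i,\alpha)$ \emph{recent at} $k$ if $k-n_\alpha+1<i\le k$.
Without repetitions, the recent outputs are five positions, or two poses, or one pose followed by one full state.
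They lie on a manifold of dimension $15$, $12$ or $15$, respectively.

\begin{definition}[Regular reference]
\label{def:regular}
The reference is \emph{regular} if there is a $\kappa>0$ such that the following hold for every $k\in\Z$, at the reference values, with $t_i=i$ and anchor time $k$.
\begin{enumerate}
\item[(a)] For each channel, the Jacobian of $(y^\alpha_{k-n_\alpha+1},\dots,y^\alpha_k)$ has rank $16$.
\item[(b)] The Jacobian of the recent outputs with respect to the fifteen coordinates other than the delay maps onto the tangent space of their manifold.
\item[(c)] The nonzero singular values of these Jacobians are at least $\kappa$.
\end{enumerate}
\end{definition}

Condition (a) says that the minimal counts pass the Jacobian test.
Condition (b) will supply the symmetry.
Both hold generically, in the following sense.

\begin{proposition}
\label{prop:exist}
Fix $g$, $\tau^\circ$ and an integer $P\ge7$.
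Among smooth $P$-periodic pairs $(\varphi,r^\circ):\R\to\R^6$, those for which the motion with $C^\circ=\exp(\varphi^\wedge)$ is regular for all three types of aiding form an open dense set.
\end{proposition}

\begin{proof}
By periodicity there are finitely many rank conditions, each of them open, and (c) follows from (a) and (b).
It suffices to satisfy each condition by some pair.
Indeed, on the linear span of these examples and any given pair, the relevant minors are real-analytic and not identically zero, so almost every member of the span is regular.

Shift time so that the acquisition times are $0,1,\dots$; an example on $[0,5]$ then extends periodically.
Let $a=\ddot r^\circ-g$ and $\delta C=\psi^\wedge C^\circ$.
The linearized orientation, position and velocity outputs are $\psi-C^\circ\omega^\circ\delta\tau$, $\tilde r=\delta r-v^\circ\delta\tau$ and $\dot{\tilde r}$, where
\[
\dot\psi=-C^\circ\delta b_\omega,\qquad
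\ddot{\tilde r}=\psi\times a-C^\circ\delta b_a-\dot a\,\delta\tau .
\]
We use $\tilde r(i-1)-2\tilde r(i)+\tilde r(i+1)=\int\Lambda_i\ddot{\tilde r}$, with $\Lambda_i(t)=\max\{0,1-|t-i|\}$.
In each case we set the linearized outputs to zero.

\emph{Positions.}
Take $C^\circ=I$, so that $\psi=\phi-t\beta$ with $\beta=\delta b_\omega$.
Then
\[
\phi\times A_i-\beta\times B_i-\delta b_a+\Gamma_i\,\delta\tau=0,\qquad i=1,\dots,4,
\]
where $A_i=\int\Lambda_ia$, $B_i=\int t\Lambda_ia$ and $\Gamma_i=\int\dot\Lambda_ia$.
The twelve weight functions are linearly independent, as one sees by inspecting the unit intervals from left to right.
We may therefore choose $a$ so that, in terms of the standard basis,
\[
A_2=\mathbf e_1,\qquad B_2=A_3=\mathbf e_2,\qquad B_3=\mathbf e_3,\qquad\Gamma_4=\mathbf e_1,
\]
and the other moments vanish.
The first equation gives $\delta b_a=0$.
The next two read $(0,\phi_3,-\phi_2)=(-\beta_3,0,\beta_1)$ and $(-\phi_3,0,\phi_1)=(\beta_2,-\beta_1,0)$, so $\phi=\beta=0$.
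The fourth gives $\delta\tau=0$.
Now $\tilde r$ is affine and has two zeros, so it vanishes.
This proves (a).
If $\delta\tau=0$ from the start, five positions suffice, which proves (b).

\emph{Three poses.}
Take $C^\circ=\exp(\vartheta\mathbf e_3^\wedge)$, with $\vartheta=0$ on $[0,1]$, $|\vartheta|\le1/2$ and $\dot\vartheta(2)\ne0$.
The first two orientations give $\psi\equiv0$, and the third gives $\delta\tau=0$.
The matrix $\int\Lambda_1C^\circ$ is within $1/2$ of $I$ in operator norm, so $\delta b_a=0$ and then $\tilde r\equiv0$.

\emph{Two full states.}
Take $C^\circ=I$ and $a=t^2\mathbf e_1$.
The orientations give $\psi\equiv0$.
Then $\tilde r$ is a cubic with two double zeros, so it vanishes, and hence so do $\delta b_a$ and $\delta\tau$.
If $\delta\tau=0$ from the start, $\tilde r$ is quadratic and the first velocity is not needed.
This proves (b) for full-state aiding.
Deleting the remaining velocity rows proves (b) for pose aiding.
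\end{proof}

\subsection{Memory Versus Measurements}

Put $\nu_\alpha=n_\alpha+\ell$, and define
\begin{equation}
\label{eq:e}
e(n)=\max_{\alpha:\ \nu_\alpha\le n}\ p_\alpha\bigl(1+e(n-\nu_\alpha)\bigr),\qquad
\lambda=\max_\alpha\ p_\alpha^{1/\nu_\alpha}>1,
\end{equation}
where an empty maximum is zero.
For position and pose aiding, $e(n)$ is the sum given in Section~\ref{sec:intro}.

\begin{theorem}[Fixed schedule]
\label{thm:main}
Fix a type of aiding, an integer $p\ge2$, a noninteger $\tau^\circ>0$ and a regular reference.
For every sufficiently small $\rho>0$, there are positive constants $c$, $K$ and $M_0\ge2K$ such that, for all $n\ge0$,
\[
c\,(c/M)^{e(n)}\ \le\ \Err(n,M,0)\ \le\ (K/M)^{e(n)} .
\]
The lower bound holds for all $M\ge1$, and the upper bound for all $M\ge M_0$.
\end{theorem}

\begin{theorem}[Uncertain schedule]
\label{thm:jitter}
Under the same hypotheses, the constants can be chosen so that the following hold for $0<J\le\rho$.
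For all $n$ and $M$,
\[
\Err(n,M,J)\ge c\,(J/M)^p .
\]
This remains true if the initial state and biases are known and the whole infinite record is available.
Conversely, $\Err(n,M,J)\le(KJ/M)^p$ whenever $M\ge M_0$ and $n\ge K\log\log(1/J)$.
\end{theorem}

We record an elementary estimate.
Suppose a nonnegative sequence satisfies
\begin{equation}
\label{eq:growth}
F_k\le\max\Bigl\{F_{k-1},\ \max_{\alpha:\ \nu_\alpha\le k}p_\alpha F_{k-\nu_\alpha}\Bigr\}+Ak,\qquad k\ge1,
\end{equation}
for some constant $A$.
Then $F_k\lambda^{-k}\le\max_{j<k}F_j\lambda^{-j}+Ak\lambda^{-k}$, so $F_k=O(\lambda^k)$.
This applies to $e$ itself.
For the channel attaining $\lambda$, we also have $1+e(n)\ge p_\alpha^{\lfloor n/\nu_\alpha\rfloor}$.
Hence
\begin{equation}
\label{eq:elambda}
\lambda^n/p\ \le\ 1+e(n)\ =\ O(\lambda^n).
\end{equation}

\begin{corollary}
Assume the hypotheses of Theorem~\ref{thm:main}, with $J=0$, and let $\varepsilon\to0$.
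For fixed $n$ with $e(n)>0$, the least memory that guarantees error $\varepsilon$ is $\Theta(\varepsilon^{-1/e(n)})$.
For fixed $M\ge M_0$, the least number of periods is $\log\log(1/\varepsilon)/\log\lambda+O(1)$.
\end{corollary}

\begin{proof}
Invert the bounds of Theorem~\ref{thm:main}, using~\eqref{eq:elambda} for the second claim.
\end{proof}

The optimal order of convergence $\lambda$ does not increase with $M$.
Adding velocity to a pose sensor increases it exactly when $(p-1)^{3+\ell}>p^{2+\ell}$.
This never happens for $p\le3$, and for $\ell=0$ it happens for every $p\ge4$.
If only the acceleration or the jerk is bounded, the advantage of two full-state measurements over three pose measurements therefore does not improve the order of convergence.

\section{Stability, Symmetry and Input Perturbations}
\label{sec:jac}

From here on the reference is regular and $\rho$ is sufficiently small.
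The letter $K$ and the symbol $O(\cdot)$ denote bounds that may change from line to line.
They depend only on $p$, $\tau^\circ$ and the reference.
The small constants $\gamma$, $\eta$ and $c$ may also depend on $\rho$.

\subsection{Enough Measurements}

Our first lemma shows that, with the full history, every admissible scenario is identified by the minimal number of measurements.
The lower bounds are thus due to compression alone.

\begin{lemma}[Stability]
\label{lem:stab}
Let two admissible scenarios have the same input and arrival times.
For every channel and every $k\ge\nu_\alpha$,
\[
|b-b'|+|\tau-\tau'|\le K\max_{k-n_\alpha<i\le k}|y_i^\alpha-y_i'^{\,\alpha}| .
\]
\end{lemma}

\begin{proof}
Write $\zeta=(b,\tau)$ and use anchor time $k$.
By~\eqref{eq:out}, the outputs placed side by side equal $C_k\,m(\zeta)+L(\mu_k,q_k)$ plus a term common to both scenarios, with $L$ linear.
On the convex set of admissible $\zeta$, the quantities $m$, $\partial_\zeta m$ and $L$ are within $O(\rho)$ of their reference values.

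Applying one rotation to both triples $(C_k,\mu_k,q_k)$ preserves the norm of the output difference.
We may therefore assume $C_k=Q^{-1}$ and $C_k'=Q$, where $Q$ is a rotation through at most $\pi/2$.
Define $\phi$ by $\phi^\wedge=Q-Q^{-1}$, and note that $|Q-I|\le|\phi^\wedge|$.
With $\xi=(\phi,\Delta\mu_k,\Delta q_k,\Delta\zeta)$, the output difference is
\[
\phi^\wedge m(\zeta)+Q\bigl(m(\zeta')-m(\zeta)\bigr)+L(\Delta\mu_k,\Delta q_k)=H\xi+O(\rho|\xi|).
\]
Here $H$ is the Jacobian of Definition~\ref{def:regular}(a), evaluated with $C_k=I$, and we used $|Q-I|\,|\Delta\zeta|=O(\rho|\phi|)$.
The norm of the difference is therefore at least $\kappa|\xi|/2$.
\end{proof}

\subsection{Too Few Measurements}

A \emph{hypothesis} $\theta=(X_\theta,b,\tau)$ consists of an admissible bias and delay, together with a solution $X_\theta$ of~\eqref{eq:kin} on $\R$ for that bias and the \emph{reference} input.
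Let $Y_i(\theta)$ be the measured part of $X_\theta(i-\tau)$.
Define
\[
d_j(\theta,\theta')=|C_j-C_j'|+|\mu_j-\mu_j'|+|q_j-q_j'|+|b-b'|+|\tau-\tau'| .
\]
With $\breve C,\breve v,\breve r$ taken from $\Phi(j,j\pm1;b)$, we have
\[
C_{j\pm1}=C_j\breve C,\qquad \mu_{j\pm1}=\mu_j\pm g+C_j\breve v,\qquad
q_{j\pm1}=q_j\pm\mu_j+\tfrac12g+C_j(\breve r-\tau\breve v).
\]
Together with~\eqref{eq:out}, this gives
\begin{equation}
\label{eq:lip}
d_{j\pm1}\le Kd_j,\qquad |Y_i(\theta)-Y_i(\theta')|\le Kd_j(\theta,\theta')\quad\text{for }|i-j|\le6 .
\end{equation}

The next lemma is a version of the symmetry in~\cite{Kelly} in which the biases also move.

\begin{lemma}[Symmetry]
\label{lem:sym}
Let $k\in\Z$, and let $\theta^\star$ satisfy $|b^\star|\le\rho/2$ and $|\tau^\star-\tau^\circ|\le\rho/2$.
For $|\tau-\tau^\star|\le\rho/K$, there is a hypothesis $\theta(\tau)$ with delay $\tau$ such that
\[
d_k(\theta(\tau),\theta^\star)\le K|\tau-\tau^\star|,\qquad
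Y_i^\alpha(\theta(\tau))=Y_i^\alpha(\theta^\star)\quad\text{for all }(i,\alpha)\text{ recent at }k .
\]
\end{lemma}

\begin{proof}
Let $Y$ collect the recent outputs, and let $H$ be its Jacobian in the coordinates other than the delay.
By Definition~\ref{def:regular} and smallness of $\rho$, at every hypothesis $H$ maps onto the tangent space and its pseudoinverse $H^+$ has operator norm at most $2/\kappa$.
By~\eqref{eq:out}, $\partial_\tau Y$ is bounded.
Starting from $\theta^\star$, move these coordinates with velocity $-H^+\partial_\tau Y$ as $\tau$ varies.
This vector field is bounded and continuously differentiable, and it keeps $Y$ constant.
The bias and delay remain admissible on the stated interval.
\end{proof}

\subsection{Oscillating Inputs}

An input perturbation affects the pose mainly through its integrals.

\begin{lemma}
\label{lem:pert}
Let $X$ and $\bar X$ solve~\eqref{eq:kin} with the same admissible bias and with admissible inputs $u$ and $\bar u=u+(\dot f,\ddot h)$, on an interval of length at most $4\rho$.
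Suppose that $\bar X=X$ and $f=h=\dot h=0$ at one endpoint, and that $|f|,|h|\le\delta$ throughout.
Then, on the interval,
\[
\bar C=C+Cf^\wedge+O(\rho\delta),\qquad \bar v=v+C\dot h+O(\delta),\qquad \bar r=r+Ch+O(\rho\delta).
\]
\end{lemma}

\begin{proof}
All integrals start at the given endpoint.
We have $\frac{d}{dt}(\bar CC^\T)=\bar C\dot f^\wedge C^\T$, and both angular rates are bounded.
Integration by parts gives $\bar C-C=\bar Cf^\wedge+O(\rho\delta)$.
In particular $\bar C-C=O(\delta)$.
Since also $f=O(\rho)$, the first claim follows.
Next,
\[
\dot{\bar v}-\dot v=(\bar C-C)(\bar a_m-b_a)+C\ddot h,\qquad
\int C\ddot h=C\dot h-\dot Ch+\int\ddot Ch .
\]
The matrix $\ddot C$ is bounded because $p\ge2$, and the second claim follows.
Integrating it and using $\int C\dot h=Ch-\int\dot Ch$ proves the third.
\end{proof}

\section{Indistinguishable Scenarios}
\label{sec:lower}

We now prove the lower bounds.
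Fix a smooth function $\chi:\R\to[0,1]$, supported in $(-1/2,1/2)$ and equal to $1$ on $[-1/4,1/4]$.
Let $D$ be the product of three closed unit balls in $\R^3$, with elements $x_i=(x_i^C,x_i^r,x_i^v)$.
Given nonoverlapping cells of width $w\le1$ and centres $c_1,\dots,c_N$, put $\sigma_i=(t-c_i)/w$ and
\begin{equation}
\label{eq:bumps}
f=\gamma w^p\sum_i\chi(\sigma_i)\,x_i^C,\qquad
h=\gamma w^p\sum_i\chi(\sigma_i)\,(x_i^r+\sigma_ix_i^v).
\end{equation}
Then $|f|,|h|\le2\gamma w^p$ and $\|f\|_{C^p},\|h\|_{C^p}\le K\gamma$.
We take $\gamma$ to be a sufficiently small multiple of $\rho$.
The middle half of a cell is its \emph{plateau}.

\subsection{A Single Period}

\begin{lemma}
\label{lem:step}
Fix $k\ge1$ and a record $\mathcal{R}_{k-1}$.
Let $S\subset[\tau^\circ-\rho,\tau^\circ+\rho]$ be a finite union of intervals, and let $0<w\le|S|/(4M)$.
There are a summary $z$ and a finite union of intervals $S'\subset S$, with $|S'|\ge|S|/4$, that have the following property.

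Let $\theta$ be any hypothesis with $\tau\in S'$, and let $y$ be any measurement value with
\[
|Y^\alpha_{k+\ell}(\theta)-y^\alpha|\le\tfrac12\gamma w^{p_\alpha}\quad\text{for every channel }\alpha .
\]
Then there is an admissible input, equal to $u^\circ$ outside $W_k$, whose summary is $z$.
For this input and the bias of $\theta$, the trajectory that equals $X_\theta$ after $W_k$ has measured part $y$ at time $k+\ell-\tau$.
Before $W_k$ it equals $X_{\theta'}$, where $\theta'$ has the same bias and delay as $\theta$, and $d_{k+\ell}(\theta,\theta')\le w^p$.
\end{lemma}

\begin{proof}
Consider two tilings of $\R$ by cells of width $w$, offset by $w/2$.
The plateaus of one of them cover at least half of the set $k+\ell-S$.
Keep the cells of that tiling whose plateaus meet this set.
They lie in $W_k$, since $w\le\rho/2$.
The input $u^\circ+(\dot f,\ddot h)$ is admissible, and its summary is a continuous function of $x\in D^N$.
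Take $z$ from Theorem~\ref{thm:free}.
Let $S'$ consist of those $\tau\in S$ for which $k+\ell-\tau$ lies on the plateau of a free cell.
Then $|S'|\ge|S|/2-Mw/2\ge|S|/4$.

Given $\theta$ and $y$, let $t^*=k+\ell-\tau$ lie on the plateau of the free cell $i$, and write $X_\theta(t^*)=(C,v,r)$.
Near this state, use the chart
\[
\Pi(\bar C,\bar v,\bar r)=\Bigl(\frac{\log(C^\T\bar C)^\vee}{\gamma w^p},\ \frac{C^\T(\bar r-r)}{\gamma w^p},\ \frac{C^\T(\bar v-v)}{\gamma w^{p-1}}\Bigr).
\]
Complete $y$ to a state $X^*$ by taking any unmeasured components from $X_\theta(t^*)$.
Each of the three blocks of $\Pi(X^*)$ has norm at most $1/2$.

Let $X_x$ be the perturbed trajectory that equals $X_\theta$ after $W_k$.
Apply Lemma~\ref{lem:pert} backward in time, with $\delta=2\gamma w^p$.
Since $w\le\rho$, it gives
\[
\Pi(X_x(t^*))=Ax_i+\Delta(x),\qquad Ax_i=(x_i^C,\ x_i^r+\sigma_i(t^*)x_i^v,\ x_i^v),
\]
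where $\Delta$ is continuous and $\Delta=O(\rho)$.
In the norm given by the largest block, $A^{-1}$ has norm at most $5/4$.
Hence $F(x)=A^{-1}\bigl(\Pi(X^*)-\Delta(x)\bigr)$ maps $D^N$ into $D$.
Because $i$ is free, some $x$ has summary $z$ and satisfies $x_i=F(x)$.
For this $x$, we have $X_x(t^*)=X^*$.

At the left endpoint of $W_k$ we have $f=h=\dot h=0$, so Lemma~\ref{lem:pert} gives $X_x-X_\theta=O(\gamma w^p)$ there.
Propagating under the reference input gives $d_{k+\ell}(\theta,\theta')\le K\gamma w^p\le w^p$.
\end{proof}

\subsection{Many Periods}

We prove the lower bound of Theorem~\ref{thm:main}.
Fix an estimator, and let $t_k=k$.
We build one record that is shared by scenarios with many different delays.

\paragraph{Step 1: Choose the scales.}
Let $\eta>0$ be small compared with $\gamma$ and with the reciprocals of the constants above.
It does not depend on $n$ or $M$.
Put $R_0=\eta^{\ell+1}$ and, for $k\ge1$,
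\begin{equation}
\label{eq:scales}
w_k=\frac{\eta\,8^{-k}R_{k-1}}{M},\qquad
R_k=\eta\min\Bigl\{R_{k-1},\ \min_{\alpha:\ \nu_\alpha\le k}w_{k-\nu_\alpha+1}^{\,p_\alpha}\Bigr\},
\end{equation}
where an empty minimum is omitted.
Then $R_k\le\eta R_{k-1}$ and $w_{k+1}\le\eta w_k$.
We also have
\begin{equation}
\label{eq:small}
w_{k-\ell}^{\,p}\le\eta R_{k-1}\qquad(k>\ell).
\end{equation}
For $k=\ell+1$, this follows from $w_1^p\le(\eta R_0)^2$ and $R_\ell=\eta^\ell R_0$.
If it holds for $k$, then $w_{k-\ell}^p$ is at most every term in the minimum defining $R_k$.
Therefore $w_{k+1-\ell}^p\le\eta^2w_{k-\ell}^p\le\eta R_k$.

\paragraph{Step 2: State the invariant.}
At stage $k$, the record $\mathcal{R}_k$ will have been chosen.
Call a hypothesis $\theta$ \emph{realizable at} $k$ if some admissible scenario with its bias and delay has these properties:
it produces $y_i$ for $\ell<i\le k$;
its input satisfies $E_j(u|_{[j-1,j]};\mathcal{R}_{j-1})=z_j$ for $1\le j\le k-\ell$;
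and from time $\max\{0,k-\ell\}$ on, its input is $u^\circ$ and its trajectory is $X_\theta$.
For $k\le\ell$, every hypothesis is realizable.

Call $(i,\alpha)$ \emph{active at} $k$ if it is recent at $k$ and $i>\ell$.
Put $\delta_i^\alpha=\frac12\gamma w_{i-\ell}^{p_\alpha}$.
We construct hypotheses $\theta_k$, nested intervals $I_k$, and nested finite unions of intervals $S_k\subset I_k$, such that:
\begin{enumerate}
\item[(i)] $|I_k|=\eta R_k$, $|S_k|\ge8^{-k}|I_k|$, and the delay of $\theta_k$ lies in $I_k$;
\item[(ii)] $Y_i^\alpha(\theta_k)=y_i^\alpha$ for all pairs active at $k$, and $d_{k-1}(\theta_k,\theta_{k-1})\le R_{k-1}/4$ if $k\ge1$;
\item[(iii)] every hypothesis in the following set is realizable at $k$:
\[
\mathcal{T}_k=\bigl\{\theta:\ \tau\in S_k,\ \ d_k(\theta,\theta_k)\le R_k,\ \ |Y_i^\alpha(\theta)-y_i^\alpha|\le2^{i-k}\delta_i^\alpha\ \text{for all }(i,\alpha)\text{ active at }k\bigr\}.
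\]
\end{enumerate}
We start with $\theta_0=(X^\circ,0,\tau^\circ)$ and with $S_0=I_0$ centred at $\tau^\circ$.
By (ii), the bias and delay of each $\theta_k$ stay within $R_0$ of their reference values.
Lemma~\ref{lem:sym} therefore applies to $\theta_k$, for all delays in $I_k$.

\paragraph{Step 3: Extend the record.}
Suppose stage $k-1$ is complete.
By (i), $w_k\le|S_{k-1}|/(4M)$.
Lemma~\ref{lem:step} gives a summary $z_k$ and a set $S_k'\subset S_{k-1}$.
Cover $I_{k-1}$ by at most $2R_{k-1}/R_k$ subintervals of length $\eta R_k$.
Let $I_k$ be one that contains the largest part of $S_k'$, and put $S_k=S_k'\cap I_k$.
The density of $S_k$ in $I_k$ is at least one eighth of the density of $S_{k-1}$ in $I_{k-1}$.

Apply Lemma~\ref{lem:sym} at time $k-1$ to $\theta_{k-1}$, and let $\theta_k$ be a resulting hypothesis with delay in $I_k$.
Then $d_{k-1}(\theta_k,\theta_{k-1})\le K\eta R_{k-1}\le R_{k-1}/4$.
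If $k>\ell$, set $y_k=Y_k(\theta_k)$.
This proves (i) and (ii).
Note that $Y_i^\alpha(\theta_k)=y_i^\alpha$ also holds for every pair that was active at $k-1$.

\paragraph{Step 4: Verify realizability.}
We may assume $k>\ell$.
Let $\theta\in\mathcal{T}_k$.
Its delay lies in $S_k\subset S'_{k-\ell}$, and each pair $(k,\alpha)$ is active.
We may thus use the conclusion of Lemma~\ref{lem:step} for period $k-\ell$, with $y=y_k$.
It gives an input perturbation in $W_{k-\ell}$ and a hypothesis $\theta'$ with $d_k(\theta,\theta')\le w_{k-\ell}^p$.
We claim that $\theta'\in\mathcal{T}_{k-1}$.

Its delay lies in $S_{k-1}$.
By~\eqref{eq:lip} and~\eqref{eq:small},
\[
d_{k-1}(\theta',\theta_{k-1})\le K\bigl(w_{k-\ell}^p+R_k\bigr)+\tfrac14R_{k-1}\le\bigl(2K\eta+\tfrac14\bigr)R_{k-1}\le R_{k-1}.
\]
Now let $(i,\alpha)$ be active at $k-1$.
Then $1\le k-i\le5$, and $w_{k-\ell}^p\le\eta w_{i-\ell}^{p_\alpha}$.
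If the pair is still active at $k$, then
\[
|Y_i^\alpha(\theta')-y_i^\alpha|\le2^{i-k}\delta_i^\alpha+K\eta w_{i-\ell}^{p_\alpha}\le2^{i-k+1}\delta_i^\alpha .
\]
Otherwise $i=k-n_\alpha+1$.
Since $i>\ell$, we have $k\ge\nu_\alpha$, and~\eqref{eq:scales} gives $R_k\le\eta w_{i-\ell}^{p_\alpha}$.
Hence
\[
|Y_i^\alpha(\theta')-y_i^\alpha|=|Y_i^\alpha(\theta')-Y_i^\alpha(\theta_k)|\le K\bigl(w_{k-\ell}^p+R_k\bigr)\le2K\eta w_{i-\ell}^{p_\alpha}\le2^{i-k+1}\delta_i^\alpha .
\]
This proves the claim.

Take a scenario realizing $\theta'$ at $k-1$, and insert the perturbation in $W_{k-\ell}$.
It remains admissible, because the windows are disjoint.
Earlier summaries and measurements are unchanged, so the new scenario realizes $\theta$ at $k$.
This proves (iii).

\paragraph{Step 5: Measure the remaining ambiguity.}
Lemma~\ref{lem:sym}, applied at time $n$ to $\theta_n$, gives a member of $\mathcal{T}_n$ for every delay in $S_n$.
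Take a scenario realizing it.
For $\max\{0,n-\ell\}<j\le n$, insert in $W_j$ any of the perturbations from Lemma~\ref{lem:step} with summary $z_j$.
These do not affect the measurements up to $y_n$.
By induction on time, the estimator produces exactly $\mathcal{R}_n$ in the resulting scenario.
All delays in $S_n$ therefore share one record, and the worst-case error is at least
\[
\tfrac12|S_n|\ge\tfrac12\eta\,8^{-n}R_n .
\]

Let $R_k^{(1)}$ be the solution of~\eqref{eq:scales} for $M=1$.
The sequence $e$ is nondecreasing, so~\eqref{eq:e} and induction give $R_k\ge M^{-e(k)}R_k^{(1)}$.
The sequence $F_k=-\log R_k^{(1)}$ satisfies~\eqref{eq:growth}, with a constant independent of $M$.
It is thus bounded by a constant multiple of $\lambda^k$.
By~\eqref{eq:elambda}, there is a $c>0$ such that $\frac12\eta\,8^{-n}R_n^{(1)}\ge c^{1+e(n)}$ for all $n$.
This proves the lower bound of Theorem~\ref{thm:main}.\qed

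\subsection{Dealing With Jitter}

We next prove the lower bound of Theorem~\ref{thm:jitter}.
Take $b=0$ and $X(0)=X^\circ(0)$.
In period $k$, tile $[k+\ell-\tau^\circ,\,k+\ell-\tau^\circ+J]\subset W_k$ by $M+1$ cells of width $w=J/(M+1)$.
With $f$ and $h$ as in~\eqref{eq:bumps}, prescribe the motion
\[
\bar C=C^\circ\exp(f^\wedge),\qquad \bar r=r^\circ+h .
\]
Its input is $\bigl((\bar C^\T\dot{\bar C})^\vee,\ \bar C^\T(\ddot{\bar r}-g)\bigr)$.
This input depends continuously on $x$ and differs from $u^\circ$ by $O(\gamma)$ in $C^{p-1}\times C^{p-2}$, so it is admissible.
Outside the cells, the motion is exactly $X^\circ$.

Given $\mathcal{R}_{k-1}$, Theorem~\ref{thm:free} provides a summary $z_k$ and at least one free cell $i$.
Set $t_{k+\ell}=c_i+\tau^\circ$, which lies in $[k+\ell,k+\ell+J]$, and let $y_{k+\ell}$ be the measured part of $X^\circ(c_i)$.
This defines an infinite record.

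Suppose $|\tau-\tau^\circ|\le\gamma w^p/K$, with $K$ sufficiently large.
Then $t^*=t_{k+\ell}-\tau$ lies on the plateau of cell $i$.
The reference motion is uniformly Lipschitz, so $|X^\circ(c_i)-X^\circ(t^*)|\le\gamma w^p/2$.
The equations
\begin{align*}
\gamma w^px_i^C&=\log\bigl(C^\circ(t^*)^\T C^\circ(c_i)\bigr)^\vee,\\
\gamma w^{p-1}x_i^v&=v^\circ(c_i)-v^\circ(t^*),\\
\gamma w^p\bigl(x_i^r+\sigma_i(t^*)x_i^v\bigr)&=r^\circ(c_i)-r^\circ(t^*)
\end{align*}
therefore have a solution $x_i\in D$, and they say that $\bar X(t^*)=X^\circ(c_i)$.
Since $i$ is free, this $x_i$ extends to an $x$ with summary $z_k$.
Doing this in every period gives a scenario with delay $\tau$ and the chosen record.
All such delays are indistinguishable for all time, and $w\ge J/(2M)$.\qed

\section{A Matching Filter}
\label{sec:upper}

The filter works in rounds.
In each round it concentrates its memory on the times at which the next fixes could be acquired.

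\begin{lemma}[One round]
\label{lem:round}
There are constants $K$ and $M_0$ with the following property.
Let $M\ge M_0$, and suppose that the record $\mathcal{R}_j$ yields an admissible estimate $(\hat b,\hat\tau)$ with
\begin{equation}
\label{eq:prior}
|b-\hat b|+|\tau-\hat\tau|\le\varepsilon\le1 .
\end{equation}
For any channel $\alpha$, the next summaries can be chosen so that $\mathcal{R}_{j+\nu_\alpha}$ yields an admissible estimate whose error, in the same sense, is at most $\bigl(K(\varepsilon+J)/M\bigr)^{p_\alpha}$.
\end{lemma}

\begin{proof}
Put $w=(\varepsilon+J)/M$.
For $j<k\le j+n_\alpha$, let
\[
V_k=W_k\cap[k+\ell-\hat\tau-\varepsilon,\ k+\ell-\hat\tau+\varepsilon+J],
\]
and let $\sigma_k$ be its left endpoint.
Measurement $k+\ell$ is acquired in $V_k$.
The summary of period $k$ has two parts, and the last $\ell$ periods of the round need no summary.

The first part consists of the Taylor coefficients in $b$, about $\hat b$ and through degree $d$, of $\Phi(k-1,\sigma_k;b)$ and $\Phi(\sigma_k,k;b)$.
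The former is omitted when $k=j+1$.
Choose the largest $d$ with $30\binom{d+6}{6}\le M/2$.
For large $M$, we have $d\ge p$ and $d\ge M^{1/6}/K$.
The coefficient matrix in~\eqref{eq:Phi} is affine in $b$, so $|\Phi|\le K\exp(K|b|)$ for complex $b$.
By Cauchy's estimate with radius $d+1$, the Taylor remainder for $|b-\hat b|\le\varepsilon$ is at most
\begin{equation}
\label{eq:taylor}
\bigl(K\varepsilon/(d+1)\bigr)^{d+1}=O(w^p).
\end{equation}

The second part consists of the values of
\[
\int_{\sigma_k}^t\omega_m(s)\,ds\qquad\text{and}\qquad\int_{\sigma_k}^t(t-s)\,a_m(s)\,ds
\]
at $\lfloor M/12\rfloor$ equally spaced points of $V_k$, including its endpoints.
The two parts contain at most $M$ numbers, and they are continuous in $u$.

At the end of the round, select any admissible scenario that satisfies~\eqref{eq:prior} and reproduces these summaries and the pairs $(t_{k+\ell},y_{k+\ell})$, $j<k\le j+n_\alpha$.
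The true scenario is one candidate.
Denote the selected one by $(\bar u,\bar X,\bar b,\bar\tau)$, and return $(\bar b,\bar\tau)$.

To bound the error, let $X'$ solve~\eqref{eq:kin} with the true input $u$, the bias $\bar b$, and $X'(\sigma_{j+1})=\bar X(\sigma_{j+1})$.
The inputs $u$ and $\bar u$ have the same Taylor coefficients.
Thus~\eqref{eq:taylor} gives $X'(\sigma_k)-\bar X(\sigma_k)=O(w^p)$ for each $k$ in question.
On $V_k$, write $\bar u-u=(\dot f,\ddot h)$, with $f=h=\dot h=0$ at $\sigma_k$.
The functions $f$ and $h$ have bounded $p$th derivatives, and they vanish on a grid of at least $p$ points with spacing $O(w)$.
Rolle's theorem, applied to each component on $p$ consecutive grid points, gives $f,h=O(w^p)$ and $\dot h=O(w^{p-1})$.

Lemma~\ref{lem:pert} and Lipschitz dependence on the initial state now show that, on $V_k$, the poses of $X'$ and $\bar X$ differ by $O(w^p)$ and their velocities by $O(w^{p-1})$.
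So $(u,X',\bar b,\bar\tau)$ has the true input, and its $n_\alpha$ channel outputs are within $O(w^{p_\alpha})$ of the true ones.
Lemma~\ref{lem:stab} completes the proof.
\end{proof}

\begin{proof}[Proof of the upper bounds]
Fix $K$ from Lemma~\ref{lem:round}, and take $M_0\ge4K$.
Initially, $(0,\tau^\circ)$ satisfies~\eqref{eq:prior} with $\varepsilon=1$.

Let $J=0$.
We show by induction that the error $(K/M)^{e(n)}$ is attainable in $n$ periods.
This is clear if $e(n)=0$.
Otherwise, choose a channel attaining the maximum in~\eqref{eq:e}.
Run the estimator for $n-\nu_\alpha$ periods, and then one round with that channel.
The error is at most $(K/M)^{p_\alpha(1+e(n-\nu_\alpha))}=(K/M)^{e(n)}$.
This completes the proof of Theorem~\ref{thm:main}.

For $J>0$, always use the channel with $p_\alpha=p$.
A round replaces $\varepsilon$ by at most $(2K\max\{\varepsilon,J\}/M)^p$.
Since $(2KJ/M)^p\le J$, induction bounds the error after $m$ rounds by
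\[
\max\bigl\{(2K/M)^{p+\dots+p^m},\ (2KJ/M)^p\bigr\}.
\]
The second term dominates once $m\ge2$ and $p^m\ge\log_2(1/J)$.
After enlarging the constants, this completes the proof of Theorem~\ref{thm:jitter}.
\end{proof}

This filter needs only its previous estimate and the data of the current round, so it retains $O(M)$ numbers in total.
Its summaries are obtained causally, by integrating differential equations and holding their values at chosen times.
We make no claim about the computational cost of the update at the end of a round.

\section{Conclusion}
\label{sec:conclusion}

We have determined the exact exponents that relate memory, measurements and worst-case delay error near a regular reference motion.
The minimal measurement counts of~\cite{Kelly} give exact recovery when the inertial history is kept in full.
For a continuous finite-dimensional filter, they instead set the length of a round, and each round multiplies the number of correct digits by a factor fixed by the smoothness of the motion.
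The delay--state symmetry is what prevents a shorter round.
When the schedule is uncertain, progress stops at order $(J/M)^p$.

These results concern deterministic estimators in the noise-free worst case, with the inputs, biases and delay confined to a small neighbourhood.
They do not cover randomized estimators or discontinuous summaries with a bounded number of bits, and we have not optimized the constants.

\begin{thebibliography}{99}
\small

\bibitem{BWW} R.~Brent, S.~Winograd, and P.~Wolfe, ``Optimal iterative processes for root-finding,'' \emph{Numer. Math.}, vol.~20, 1973.

\bibitem{Delama} G.~Delama, M.~Scheiber, Y.~Ge, T.~Hamel, S.~Weiss, and R.~Mahony, ``Galilean state estimation for inertial navigation systems with unknown time delay,'' in \emph{Robotics: Science and Systems}, 2026. arXiv:2605.13266.

\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.

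\bibitem{Dybowski} M.~Dybowski, ``Lebesgue covering theorem and level sets of continuous functions,'' arXiv:2602.13883, 2026.

\bibitem{Gale} D.~Gale, ``The game of Hex and the Brouwer fixed-point theorem,'' \emph{Amer. Math. Monthly}, vol.~86, 1979.

\bibitem{Hol} W.~Holszty\'nski, ``Universal mappings and fixed point theorems,'' \emph{Bull. Acad. Polon. Sci.}, vol.~15, 1967.

\bibitem{Karasev} R.~Karasev, ``Covering dimension using toric varieties,'' arXiv:1307.3437, 2013.

\bibitem{Kelly} J.~Kelly, ``On the identifiability of aided inertial navigation under measurement delays: A geometric approach,'' Tech. Rep. STARS-2026-001, 2026. arXiv:2606.29123.

\bibitem{SWF} J.~Kelly, ``A sliding window filter on the Galilean group for consistent aided inertial navigation with unknown measurement delays,'' arXiv:2608.29514, 2026.

\bibitem{KGG} J.~Kelly, C.~Grebe, and M.~Giamou, ``A question of time: Revisiting the use of recursive filtering for temporal calibration of multisensor systems,'' in \emph{IEEE Int. Conf. Multisensor Fusion and Integration}, 2021.

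\bibitem{KKG} J.~Kelly, P.~T.~Kyaw, and M.~Giamou, ``Lost in time? Continuous symmetry and identifiability in aided inertial navigation with unknown measurement delays,'' arXiv:2607.03699, 2026.

\bibitem{LM} M.~Li and A.~I.~Mourikis, ``Online temporal calibration for camera--IMU systems: Theory and algorithms,'' \emph{Int. J. Robotics Research}, vol.~33, 2014.

\bibitem{LS} T.~Lupton and S.~Sukkarieh, ``Visual-inertial-aided navigation for high-dynamic motion in built environments without initial conditions,'' \emph{IEEE Trans. Robotics}, vol.~28, 2012.

\bibitem{MP} J.~I.~Munro and M.~S.~Paterson, ``Selection and sorting with limited storage,'' \emph{Theoret. Comput. Sci.}, vol.~12, 1980.

\bibitem{Ostrand} P.~A.~Ostrand, ``Dimension of metric spaces and Hilbert's problem 13,'' \emph{Bull. Amer. Math. Soc.}, vol.~71, 1965.

\bibitem{QL} M.~Quan and Z.~Lin, ``Optimal one-pass nonparametric estimation under memory constraint,'' arXiv:2208.08668, 2022.

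\bibitem{RB} S.~I.~Roumeliotis and J.~W.~Burdick, ``Stochastic cloning: A generalized framework for processing relative state measurements,'' in \emph{IEEE Int. Conf. Robotics and Automation}, 2002.

\end{thebibliography}

\end{document}
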